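\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\spn}{span}

\title{FedAvg on Deep Networks:\\ Local Updates Learn Any Shared Nonlinear Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Hassani, Mokhtari and Shakkottai proposed that Federated Averaging (FedAvg) fine-tunes well because its local updates learn the features that the clients share. They proved this for a linear representation of isotropic inputs and observed it experimentally for neural networks. We prove it for deep nonlinear networks and an arbitrary shared representation. Suppose that the clients' regression functions lie in the span of $k$ unknown functions, under any common input distribution on the sphere. We train all layers of a randomly initialized tanh network with FedAvg, using one constant step size, batch size one, as few as two clients per round, and a small weight decay on the head. With $\tau$ local updates per round, the top $O(k\log^2\tau)$ principal features of the network capture the clients' functions up to an error that vanishes as $\tau$ grows. For functions of tangent-kernel norm $R$ the error is $\tilde O(R\sqrt{k/\tau})$, and all resources are polynomial. A new client then needs only $O(k\log^2\tau)$ samples, which can be exponentially fewer than after distributed SGD. The proof does not show that FedAvg converges. It shows that the features are confined to a small space, and that averaging inflates a volume in this space for as long as the clients are poorly represented.
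\end{abstract}

\section{Introduction}

In each round of Federated Averaging (FedAvg) \cite{mcmahan}, some clients run SGD on their own data and a server averages the resulting models. If the clients have different targets, then no single model suits them all, and the average serves as a starting point for fine-tuning. Collins, Hassani, Mokhtari and Shakkottai \cite{collins} explained the success of this recipe by representation learning. They showed that local updates recover a linear subspace shared by the clients, while distributed gradient descent does not. Their theorem assumes a linear model, isotropic inputs, a known rank, population gradients and an initialization scaled to the step size. The practice it is meant to explain involves neural networks, for which their evidence is experimental.

Their argument does not carry over. In the isotropic linear model every update shrinks the old representation and adds a term that lies in the true subspace. In a network the update passes through the Jacobian, which favors some functions over others by unbounded factors. The added term then lies outside the true subspace, and the error need not contract. One also cannot appeal to a loss that FedAvg decreases, since FedAvg need not be a gradient method and can cycle \cite{charles}. This leaves the following question.
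\begin{quote}\centering\emph{Does FedAvg, run on a deep network from random initialization,\\ learn a nonlinear representation shared by its clients?}\end{quote}
We show that it does, given enough local updates.

\begin{itemize}
\item \textbf{Nonlinear representation learning.} For any shared $k$-dimensional representation, FedAvg concentrates the features of a deep network on $O(k\log^2\tau)$ directions that approximately contain the clients' functions (Theorem~\ref{thm:main}). It does not need to know $k$. The result covers stochastic gradients, partial participation and finite datasets that are reused. To our knowledge, it is the first guarantee that FedAvg learns a general nonlinear representation.
\item \textbf{Fine-tuning, and a separation.} A new client that fits the head on $N'$ samples has estimation error $O(k\log^2\tau/N')$. On $d$-dimensional instances where this means $O(\log^2 d)$ samples, pre-training by distributed SGD leaves a cost of $\Omega(d^b)$ samples, for any fixed $b$ (Proposition~\ref{prop:lb}).
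\item \textbf{An analysis without convergence.} We combine two facts about the trajectory. The features stay near a fixed space of dimension $O(k\log^2\tau)$, whatever the heads do. Averaging increases a log-determinant, which has only logarithmic room to grow. Neither fact needs a spectral gap, and the argument applies to any architecture with a stable tangent kernel and rich initial features (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Related work}

The closest results are \cite{collins} and the analysis of Reptile by Saunshi et al.\ \cite{saunshi}. The latter treats two opposite linear tasks with isotropic inputs. It observes that local training conserves the imbalance between two scalar layers and that interpolating models makes the first layer grow. Our growth lemma is a matrix form of this observation. The conservation law itself is standard \cite{duhulee}.

Other work studies methods designed to learn a representation. For linear models this includes first-order ANIL with an overestimated rank \cite{yuksel} and a whitened update that removes the bias caused by anisotropic inputs \cite{zhang}. For nonlinear models, \cite{maurer,du} analyze empirical risk minimizers with one head per task, and Meunier et al.\ \cite{meunier} recover a shared subspace of a reproducing kernel Hilbert space (RKHS) by an explicit singular value decomposition. The authors of \cite{collinsrelu} analyze one alternating gradient step of a two-layer ReLU network on Gaussian inputs. Toso et al.\ \cite{toso} recover a nonlinear representation with exactly solved personal heads, starting near the truth.

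Feature learning by FedAvg has been studied for two-layer convolutional networks on signal-plus-noise data \cite{bao,huang}. When all layers are infinitely wide, FedAvg behaves like a kernel method \cite{jian}. Our network ends in a layer that is narrower than the others. Littwin et al.\ \cite{littwin} showed that such a bottleneck lets features move although the wide layers have a stable tangent kernel \cite{jacot,liu}.

We borrow three further ideas: the fast singular value decay of solutions to Lyapunov and Sylvester equations \cite{penzl,beckermann}, the log-determinant potential of online learning \cite{hazan}, and a leave-one-out bound for clipped least squares \cite{mourtada}. We prove the versions that we use.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $\|\cdot\|$ for the operator norm or the RKHS norm of a function. The letter $C$ denotes absolute constants, and $C_L$ denotes constants that depend only on the depth $L$. Their values may change between occurrences.

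\section{Problem Formulation}\label{sec:form}

Client $i\in[M]$ has a distribution $\mathcal D_i$ on $\mathcal X\times[-1,1]$. All clients have the same input distribution $p_x$, and $L^2$ means $L^2(p_x)$. Their regression functions share a representation $\phi_*:\mathcal X\to\R^k$:
\[
f_i(x):=\E_{\mathcal D_i}[y\mid x]=\langle w_{*,i},\phi_*(x)\rangle .
\]
Without loss of generality the coordinates of $\phi_*$ are orthonormal in $L^2$, so $|w_{*,i}|\le1$. During training, client $i$ samples from $\hat{\mathcal D}_i$, the uniform distribution on a fixed dataset of $N$ independent draws from $\mathcal D_i$. We allow $N=\infty$, meaning $\hat{\mathcal D}_i=\mathcal D_i$.

\textbf{Model.} The model is $x\mapsto\langle w,\phi_\theta(x)\rangle$, with a head $w\in\R^r$ and a representation $\phi_\theta:\mathcal X\to\R^r$. In the main text $\mathcal X$ is the unit sphere of $\R^d$ and $\phi_\theta$ has $L\ge1$ hidden layers of width $n\ge2$:
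\begin{equation}\label{eq:net}
z^1=W^1\tilde x,\qquad z^{l+1}=\frac{W^{l+1}\tanh(z^l)}{\sqrt n}\quad(l\le L),\qquad \phi_\theta(x)=\frac{z^{L+1}}{\sqrt{L+1}} .
\end{equation}
Here $\tilde x=(x,1)/\sqrt2$ and $\theta=(W^1,\dots,W^{L+1})$. The entries of $\theta_0$ are independent standard Gaussians, and $w_0=0$. Let $J_\theta(x)$ be the Jacobian of $\phi_\theta(x)$ in $\theta$.

\textbf{FedAvg.} In round $t$ the server sends $(\theta_t,w_t)$ to a uniformly random set $\mathcal I_t$ of $m$ clients. Each makes $\tau$ local updates. An update draws one sample $(x,y)\sim\hat{\mathcal D}_i$ and sets
\begin{equation}\label{eq:step}
\rho=y-\langle w,\phi_\theta(x)\rangle,\qquad
\theta^+=\theta+\alpha\rho J_\theta(x)^\top w,\qquad
w^+=(1-\gamma)w+\alpha\rho\,\phi_\theta(x).
\end{equation}
This is SGD on the squared loss with weight decay on the head. The server averages all parameters to obtain $(\theta_{t+1},w_{t+1})$. The output is $\hat\phi=\phi_{\theta_t}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

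\textbf{Fine-tuning.} A new client $M+1$ follows the same data model with an arbitrary head. It has $N'$ fresh samples and computes
\begin{equation}\label{eq:ridge}
\hat w=\arg\min_w\ \sum_{j=1}^{N'}\big(y_j-\langle w,\hat\phi(x_j)\rangle\big)^2+(N'+1)\lambda|w|^2 .
\end{equation}
Its predictor $\hat f$ is $\langle\hat w,\hat\phi\rangle$ clipped to $[-1,1]$.

\textbf{Representation learning.} The $r$ features of a wide network can approximate the targets even before training. Learning a representation must therefore mean that a few \emph{dominant} features suffice. Put
\[
k'=2k\lceil5\log_2\tau\rceil^2 .
\]
Let $\hat{\mathcal P}\subset L^2$ be spanned by the functions $\langle u,\hat\phi\rangle$, where $u$ ranges over the top $\min(k',r)$ eigenvectors of $\E_x[\hat\phi\hat\phi^\top]$. We measure $L^2$ distances to $\hat{\mathcal P}$. In particular, $\dist(\phi_*,\hat{\mathcal P}):=\max_{|c|=1}\dist(\langle c,\phi_*\rangle,\hat{\mathcal P})$ is the sine of the largest angle between a true feature and $\hat{\mathcal P}$.

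\section{Main Results}

Let $K$ be the neural tangent kernel of one output of \eqref{eq:net}, given explicitly in \eqref{eq:ntk}, and let $\cH$ be its RKHS. The difficulty of $\phi_*$ enters only through the following quantity.

\begin{definition}[Error level]\label{def:E}
For $g\in\cH^k$ put $g_i=\langle w_{*,i},g\rangle$ and $R_g^2=\frac1M\sum_i\|g_i\|^2$. Define
\[
\mathcal E=\frac1\tau+\inf_{g\in\cH^k}\bigg\{\frac1M\sum_{i=1}^M\|f_i-g_i\|_{L^2}^2+R_g\sqrt{\frac{k'\log(1/\alpha)}{\tau}}\bigg\}.
\]
\end{definition}

Diversity is needed only to pass from the training clients to an arbitrary new one.

\begin{assumption}[Client diversity]\label{as:div}
$\frac1M\sum_iw_{*,i}w_{*,i}^\top\succeq\mu^2I_k$ for some $\mu>0$.
\end{assumption}

\begin{theorem}[FedAvg learns nonlinear representations]\label{thm:main}
Let $\tau\ge\max(2,2k')$ and $2\le m\le M$. Suppose that $r\ge C_Ld\tau^{40}\log n$, $n\ge r^8$ and $N\ge C\tau^{10}\log(Mn)$. Choose $\alpha=1/(4r\tau^{14})$ and
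\begin{equation}\label{eq:hyper}
\gamma=\frac1{\tau^2},\qquad T=\Big\lfloor\frac{10^{-3}}{\alpha^2\tau}\Big\rfloor,\qquad\lambda=\frac1{\alpha\tau^3}.
\end{equation}
With probability at least $1-2/n$ over the initialization and the training datasets, the following bounds hold, with expectations over the remaining randomness.
\begin{enumerate}
\item[(a)] The top $k'$ principal features represent the clients:
\[
\E\,\frac1M\sum_{i=1}^M\dist^2(f_i,\hat{\mathcal P})\le C\mathcal E .
\]
\item[(b)] Under Assumption~\ref{as:div}, $\E\dist^2(\phi_*,\hat{\mathcal P})\le C\mathcal E/\mu^2$, and every new client satisfies
\[
\E\|\hat f-f_{M+1}\|_{L^2}^2\le\frac{C\mathcal E}{\mu^2}+\frac{9k'}{N'} .
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} explains the argument, and Appendix~\ref{app:proof} contains the proof. We have not optimized the exponents.

\textbf{Every representation is learned.} The space $\cH$ contains all polynomials, so it is dense in $L^2$. Hence $\mathcal E\to0$ for every $\phi_*$ and $p_x$ as $\tau\to\infty$ with polynomial widths. If $\phi_*\in\cH^k$ and $R\ge\max(1,R_{\phi_*})$, then $\tau=\tilde O(kR^2/\epsilon^2)$ gives $\mathcal E\le\epsilon$. At fixed depth, all resources are then polynomial in $d,k,R,1/\epsilon$ and $\log M$. The new client's sample size depends on $R$ and $d$ only through $\log\tau$. The complexity of the features is thus paid for during federated training, and hardly at all afterwards.

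\textbf{Other architectures.} Theorem~\ref{thm:general} isolates the properties of the network that we use. They also hold for the linear model $\phi(x)=W^\top x$ with $|x|\le1$ and $W_0W_0^\top\succeq I_d$. So the conclusions hold for that model too, with any input covariance and a small enough step size.

\textbf{Scope.} Theorem~\ref{thm:main} does not contain the theorem of \cite{collins}, which gives exact recovery at a linear rate from two local updates in its setting. We need many local updates, enough for a training client to fit its own function. We lose a factor $\log^2\tau$ in the dimension and output a random round. The weight decay removes at most a fraction $1/\tau$ of the head per round, and we do not know whether it can be dropped. Finally, the hidden layers stay in the kernel regime, which is why the training cost is governed by $R$. The network as a whole leaves that regime, as the next result shows.

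\textbf{Distributed SGD does not learn the representation.} Call a training procedure \emph{pooled} if it accesses the clients only through the mixture $\frac1M\sum_i\mathcal D_i$. Distributed gradient descent on population losses is pooled. So is distributed SGD when each fresh sample comes from an independently drawn client. The architecture, loss, regularization and running time are unrestricted.

\begin{proposition}[Pooled training lower bound]\label{prop:lb}
Fix $L$ and an integer $b\ge1$, and let $d$ be large. There is a family of instances with $k=1$, $M=2$, $\mu=1$ and $R_{\phi_*}^2=O(d^b)$ with the following property. Every pooled procedure, followed by any fine-tuning rule that uses $N'\le d^b/2$ samples, has $\E\|\hat f-f_{M+1}\|_{L^2}^2\ge1/2$ on some instance.
\end{proposition}

On these instances FedAvg with $\tau=d^{b+1}$ runs in polynomial time, and the new client's error is $o(1)+O(\log^2d/N')$.

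\section{Intuitions and Proof Sketch}\label{sec:sketch}

Write $\phi_{\theta_t}\approx\phi_{\theta_0}+B_t$, where the $r$ columns of $B_t$ lie in $\cH$. Let $\sK$ be the integral operator of $K$, and let $\Phi_*$ have the coordinates of $\phi_*$ as columns.

\textbf{The global update.} Up to small errors,
\begin{equation}\label{eq:sketch}
B_{t+1}=B_t-\sK B_tQ_t+\sK\Phi_*C_t .
\end{equation}
The matrices $Q_t\succeq0$ and $C_t$ depend on the local heads in a complicated way. If $\sK=I$, the component outside the span of $\phi_*$ can only shrink, as in \cite{collins}. In general the recursion generates $\sK\Phi_*,\sK^2\Phi_*,\dots$, and after $T$ rounds its rank could be $kT$.

\textbf{The features are confined.} Along an eigenfunction of $\sK$ with eigenvalue $\kappa$, the solution of \eqref{eq:sketch} is governed by a polynomial in $\kappa$. Since $Q_t$ is positive semidefinite, this polynomial is bounded on complex discs that touch the origin. It is therefore close to a polynomial of logarithmic degree on each dyadic interval of eigenvalues. Only logarithmically many intervals matter. Hence $B_t$ stays near a fixed space of dimension $O(k\log^2\tau)$. It remains to show that the features become useful.

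\textbf{Averaging creates volume.} Enlarge this space to a space $\cW$ that contains approximations of the targets and, nearly, the mean gradients. The initial features are rich, so some linear combinations of them approximate a basis of $\cW$. We follow these combinations during training and call them the \emph{probe} $V$. Let $\omega$ be the same combinations of the head's coordinates. Local updates nearly conserve $\Lambda\approx V^*V-\omega\omega^\top$. Averaging discards the spread of the local heads, and so
\[
\Lambda_{t+1}\gtrsim\Lambda_t+\mathrm{Cov}_{i\in\mathcal I_t}(\omega_{t,i,\tau}).
\]

\textbf{The volume has little room to grow.} The probe has only $O(k')$ columns and its norm is polynomially bounded. Thus $\log\det\Lambda_t$ increases by only $O(k'\log(1/\alpha))$ in total. On the other hand, the probe keeps spanning nearly $\cW$, so its head responds to any residual that correlates with a target. A persistent error $\epsilon$ would raise $\log\det\Lambda_t$ by about $(\alpha\tau\epsilon/R)^2$ per round. Over $T\asymp1/(\alpha^2\tau)$ rounds this forces $\tau\epsilon^2/R^2\lesssim k'\log(1/\alpha)$.

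Local updates matter because the gain from averaging is quadratic in $\tau$. The error in the conservation law, which limits $T$, is only linear in $\tau$.

\appendix
\section{Proofs of the Main Results}\label{app:proof}

\subsection{A theorem for general networks}

In this subsection $\mathcal X$ is any measurable space, and $K$ is any measurable kernel with $K(x,x)\le1$ and a separable RKHS $\cH$. The representation $\phi_\theta(x)$ is continuously differentiable in $\theta$. We use the following notation.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$\delta,\ c_0,\ \phi_0$ & $\tau^{-5}$,\ \ $10^{-3}$,\ \ $\phi_{\theta_0}$\\
$K_x,\ \sK f$ & $K(x,\cdot)\in\cH$,\ \ $\E_x[f(x)K_x]\in\cH$\\
$\avg_i$ & average over $i\in\mathcal I_t$\\
$\sS_t[\,\cdot\,]$ & $\avg_i\sum_{s=0}^{\tau-1}$, with the argument evaluated at step $s$ of client $i$ in round $t$\\
$\sS[\,\cdot\,]$ & $\sum_{t<T}\sS_t[\,\cdot\,]$, so that $\sS[1]=T\tau$\\
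$P_{\cV},\ P_{\cV}^\perp$ & orthogonal projections in $\cH$ onto $\cV$ and its complement\\
$\|X\|_{\mathbb P}$ & $(\E X^2)^{1/2}$, over the sampling done by FedAvg\\
\bottomrule
\end{tabular}
\end{center}

For $v\in\cH$ and $f\in L^2$ we have $|v(x)|\le\|v\|$ and $\langle\sK f,v\rangle=\langle f,v\rangle_{L^2}$. Thus $\|\sK f\|\le\|f\|_{L^2}$. On $\cH$, the operator $\sK$ is positive semidefinite with trace at most $1$.

\begin{assumption}[Stable tangent kernel]\label{as:ntk}
For all $x,x'$ and all $\theta,\theta'$ within distance $1/\alpha$ of $\theta_0$, we have $\|J_\theta(x)J_{\theta'}(x')^\top-K(x,x')I_r\|\le\alpha$.
\end{assumption}

\begin{assumption}[Rich initial features]\label{as:rich}
For every unit $v\in\cH$ there is an $a\in\R^r$ with $|a|\le1$ and $\sup_x|v(x)-\langle a,\phi_0(x)\rangle|\le\delta$.
\end{assumption}

\begin{assumption}[Local data]\label{as:data}
For every $i$, we have $\|\E_{\hat{\mathcal D}_i}[yK_x]-\sK f_i\|\le\delta$ and $\|\E_{\hat{\mathcal D}_i}[K_x\otimes K_x]-\sK\|\le\delta$.
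\end{assumption}

\begin{theorem}[General networks]\label{thm:general}
Suppose that Assumptions~\ref{as:ntk}--\ref{as:data} hold, that $\tau\ge\max(2,2k')$, $2\le m\le M$ and $w_0=0$, and that
\begin{equation}\label{eq:alpha}
\sqrt\alpha\,\big(1+\sup\nolimits_x|\phi_0(x)|\big)\le\tau^{-7}.
\end{equation}
Choose $\gamma,T,\lambda$ as in \eqref{eq:hyper}. Then conclusions (a) and (b) of Theorem~\ref{thm:main} hold.
\end{theorem}

The hypotheses imply $\tau>10^4$, $\alpha\le\tau^{-14}$ and $c_0/2\le\alpha^2T\tau\le c_0$. We use these facts without comment. Lemma~\ref{lem:apriori} gives deterministic bounds on the iterates, and Lemma~\ref{lem:confine} confines the features. Lemmas~\ref{lem:growth} and~\ref{lem:cone} control the probe. Lemma~\ref{lem:fit} deduces that the features fit the clients.

Alongside $(\theta,w)$ we track an operator $B:\R^r\to\cH$. It starts at $0$, is updated locally by
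\[
B^+=B+\alpha\rho K_xw^\top,
\]
and is averaged at the end of each round. Here $\rho$ and $w$ come from the actual run \eqref{eq:step}. We write $B(x)=B^*K_x\in\R^r$.

\begin{lemma}[Deterministic bounds]\label{lem:apriori}
Every local and global iterate satisfies $|\theta-\theta_0|\le1/\alpha$ and
\begin{equation}\label{eq:apriori}
|w|\le\sqrt\alpha\,\tau,\qquad\alpha\|B\|_F^2\le4c_0,\qquad\sup_x|\phi_\theta(x)-\phi_0(x)-B(x)|\le\delta,\qquad|\rho|\le\tau .
\end{equation}
In round $t$ we have $\|B-B_t\|_F\le\alpha^{3/2}\tau^3$, and for every $w'$ with $|w'|\le\sqrt\alpha\tau$,
\begin{equation}\label{eq:pred}
\sup_x|\langle w',\phi_\theta(x)\rangle-(B_tw')(x)|\le\delta,\qquad\|B_tw'\|\le\tau/10 .
\end{equation}
Moreover,
\begin{equation}\label{eq:sums}
\sS[\rho^2]\le8T\tau,\qquad\sS[\rho\,(B_tw)(x)]\ge-\delta T\tau .
\end{equation}
\end{lemma}

\begin{proof}
We induct on the number $j\le T\tau$ of steps that precede the iterate, and prove the bound on $B$ in the form $\|B\|_F^2\le4\alpha j$.

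By \eqref{eq:alpha}, the first three bounds in \eqref{eq:apriori} imply $\alpha|\phi_\theta(x)|^2\le1/2$ and $|\langle w,\phi_\theta(x)-B(x)\rangle|\le\delta$. They also give $\|Bw\|\le\tau/10$, and hence $|\rho|\le\tau$. Since $2\rho(y-\rho)\le1-\rho^2$,
\[
|w^+|^2=(1-\gamma)^2|w|^2+2(1-\gamma)\alpha\rho(y-\rho)+\alpha^2\rho^2|\phi_\theta(x)|^2\le(1-\gamma)|w|^2+\alpha\le\alpha\tau^2 .
\]
Next, $(Bw)(x)=y'-\rho$ for some $|y'|\le2$. Therefore
\begin{equation}\label{eq:Bnorm}
\|B^+\|_F^2-\|B\|_F^2\le2\alpha\rho\,(Bw)(x)+\alpha^2\rho^2|w|^2\le\alpha(4-\rho^2/2).
\end{equation}
Averaging preserves both norm bounds by convexity.

The new iterate can be written as
\[
\theta-\theta_0=\sum_l\pi_l\alpha\rho_lJ_{\theta_l}(x_l)^\top w_l,\qquad B=\sum_l\pi_l\alpha\rho_lK_{x_l}w_l^\top,
\]
where $l$ ranges over earlier steps and the common weights $\pi_l\ge0$ sum to $j$. We have $\sum_l\pi_l\alpha|\rho_l||w_l|\le c_0\tau^2/\sqrt\alpha$, and Assumption~\ref{as:ntk} gives $\|J_{\theta_l}\|\le2$. Hence $|\theta-\theta_0|\le1/\alpha$. Integrate the Jacobian along the segment from $\theta_0$ to $\theta$ and apply Assumption~\ref{as:ntk} to each term. This gives $|\phi_\theta(x)-\phi_0(x)-B(x)|\le c_0\tau^2\sqrt\alpha\le\delta$ and closes the induction.

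One step changes $B$ by at most $\alpha^{3/2}\tau^2$. This gives the bound on $B-B_t$, and then \eqref{eq:pred} by \eqref{eq:alpha}. Finally, sum \eqref{eq:Bnorm} over all steps, using convexity at each average and $\|B_T\|_F^2\ge0$. The right-hand expression gives $\sS[\rho^2]\le8T\tau$. The middle one then gives $\sS[\rho(Bw)(x)]\ge-4\alpha^2\tau^2\,T\tau$. Replacing $B$ by $B_t$ changes each term by at most $\alpha^2\tau^5$, which proves \eqref{eq:sums}.
\end{proof}

Order the local steps lexicographically in $(t,i,s)$, and reveal $\mathcal I_t$ at the start of round $t$. Let $\xi$ be $\rho K_x$ minus its conditional mean given the past. By \eqref{eq:pred} and Assumption~\ref{as:data},
\begin{equation}\label{eq:mean}
\rho K_x=\sK(f_i-B_tw)+e+\xi,\qquad\|e\|\le2\delta+\delta\tau/10\le\tau\delta .
\end{equation}
Define the martingale $Y_t=\alpha\sum_{t'<t}\sS_{t'}[\xi w^\top]$ and put $Y_*=\max_{t\le T}\|Y_t\|_F$. Doob's inequality and \eqref{eq:sums} give
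\begin{equation}\label{eq:doob}
\E Y_*^2\le4\alpha^2\cdot\alpha\tau^2\cdot8T\tau\le\alpha\tau^2 .
\end{equation}

\begin{lemma}[Confinement]\label{lem:confine}
There is a deterministic subspace $\cV\subset\cH$ of dimension at most $k'$ such that $Z:=\sqrt\alpha\max_{t\le T}\|P_{\cV}^\perp B_t\|_F$ satisfies $\|Z\|_{\mathbb P}\le\tau^{-3}$.
\end{lemma}

\begin{proof}
Let $u_j=\sK\phi_{*,j}$ for $j\in[k]$, so that $\|u_j\|\le1$. Put $Q_t=\alpha\sS_t[ww^\top]$, and let $C_{t,j}$ be row $j$ of $\alpha\sS_t[w_{*,i}w^\top]$. By Lemma~\ref{lem:apriori},
\[
0\preceq Q_t\preceq I,\qquad\sum_t\|Q_t\|\le c_0\tau^2,\qquad\sum_t|C_{t,j}|\le H:=c_0\tau/\sqrt\alpha .
\]

\emph{Removing the errors.} Define $\hat B_0=0$ and $\hat B_{t+1}=\hat B_t-\sK\hat B_tQ_t+\sum_ju_jC_{t,j}$. By \eqref{eq:mean}, the difference $D_t=B_t-\hat B_t-Y_t$ obeys
\[
D_{t+1}=(D_t-\sK D_tQ_t)-\sK Y_tQ_t+\alpha\sS_t[ew^\top].
\]
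The map $D\mapsto\sK DQ_t$ is self-adjoint for the Hilbert--Schmidt inner product, with spectrum in $[0,1]$. So the first term has norm at most $\|D_t\|_F$. Summing over rounds gives
\begin{equation}\label{eq:Bhat}
\|B_t-\hat B_t\|_F\le(1+c_0\tau^2)Y_*+\tau\delta H .
\end{equation}

\emph{A bounded polynomial.} We have $\hat B_t=\sum_j\Pi_{t,j}(\sK)u_j$, where $\Pi_{t,j}$ is the row of polynomials defined by $\Pi_{0,j}=0$ and
\[
\Pi_{t+1,j}(\kappa)=\Pi_{t,j}(\kappa)(I-\kappa Q_t)+C_{t,j}.
\]
Let $\kappa_0\in(0,1]$, and let $\kappa$ be complex with $|\kappa-\kappa_0|\le\kappa_0$. For $a\in[0,1]$ we have $|1-\kappa a|\le(1-\kappa_0a)+\kappa_0a=1$. Since $Q_t$ is symmetric, $\|I-\kappa Q_t\|\le1$. Hence $|\Pi_{t,j}|\le H$ on this disc.

Put $p=\lceil5\log_2\tau\rceil$, so that $2^{-p}\le\delta$. By Cauchy's estimates, the Taylor coefficient of order $b$ at $\kappa_0$ has norm at most $H\kappa_0^{-b}$. On $[\kappa_0/2,\kappa_0]$, the Taylor polynomial of degree $p-1$ is therefore within $2H\delta$ of $\Pi_{t,j}$.

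\emph{The subspace.} Let $E_l$ be the spectral projection of $\sK$ onto $(2^{-l-1},2^{-l}]$, and set
\[
\cV=\spn\{\sK^bE_lu_j:\ 0\le b<p,\ 0\le l<2p,\ j\in[k]\}.
\]
Its dimension is at most $2kp^2=k'$. Replace $\Pi_{t,j}$ by its Taylor polynomial on each of these $2p$ intervals, and by $0$ on $[0,4^{-p}]$. The resulting approximation of $\Pi_{t,j}(\sK)u_j$ has all its columns in $\cV$.

Expanding in an eigenbasis of $\sK$, the error from the $2p$ intervals is at most $2H\delta\|u_j\|$ in Hilbert--Schmidt norm. A unit vector $v$ in the spectral subspace of $[0,4^{-p}]$ satisfies
\[
\langle u_j,v\rangle=\langle\phi_{*,j},v\rangle_{L^2}\le\|v\|_{L^2}=\langle v,\sK v\rangle^{1/2}\le\delta .
\]
So that part contributes at most $H\delta$, and $\|P_{\cV}^\perp\hat B_t\|_F\le3kH\delta$. Together with \eqref{eq:Bhat} and $k\le\tau$, this gives $Z\le4c_0\tau^2\delta+\sqrt\alpha\,\tau^2Y_*$. Now apply \eqref{eq:doob}.
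\end{proof}

\textbf{The probe.} Fix $g=(g^{(1)},\dots,g^{(k)})\in\cH^k$ and write $R=R_g$. Let
\[
\cW=\sK\cV+\spn\{\sK\phi_{*,j}:j\in[k]\}+\spn\{g^{(j)}:j\in[k]\},\qquad q=\dim\cW\le2k'\le\tau .
\]
Let $V_0:\R^q\to\cH$ have an orthonormal basis of $\cW$ as its columns. Let the columns of $A\in\R^{r\times q}$ be the corresponding vectors from Assumption~\ref{as:rich}, so that $\|A\|\le\sqrt\tau$. At every iterate define
\[
V=V_0+BA,\qquad\omega=A^\top w,\qquad\Lambda=(1-\gamma)V^*V-\omega\omega^\top .
\]
These objects appear only in the analysis. By Lemma~\ref{lem:apriori}, in round $t$,
\begin{equation}\label{eq:probe}
|A^\top\phi_\theta(x)-V^*K_x|\le2\sqrt\tau\,\delta,\qquad|\omega|^2\le\alpha\tau^3,\qquad\|V-V_t\|\le\alpha^{3/2}\tau^{7/2}.
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
Let
\[
G_t=\avg_i(\omega_{t,i,\tau}-\omega_{t+1})(\omega_{t,i,\tau}-\omega_{t+1})^\top+\frac\gamma2\,\sS_t[\omega\omega^\top].
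\]
On every trajectory and for every $t\le T$,
\begin{equation}\label{eq:mono}
V_t^*V_t\succeq\Lambda_t\succeq0.9\Big(I+\sum_{t'<t}G_{t'}\Big).
\end{equation}
Moreover, $\sum_{t<T}\tr(\Lambda_t^{-1}G_t)\le\Gamma:=5q\log(1/\alpha)$.
\end{lemma}

\begin{proof}
We have $\Lambda_0=(1-\gamma)I$. Assume \eqref{eq:mono} at time $t$. Fix a unit $c\in\R^q$, and put $v=Vc$ and $o=\langle\omega,c\rangle$. By \eqref{eq:probe}, a local step acts as
\[
v^+=v+\alpha\rho oK_x,\qquad o^+=(1-\gamma)o+\alpha\rho\,(v(x)+\varepsilon),\qquad|\varepsilon|\le2\sqrt\tau\,\delta .
\]
The term $2(1-\gamma)\alpha\rho o\,v(x)$ appears in both $(1-\gamma)\|v^+\|^2$ and $(o^+)^2$, and cancels. Thus
\begin{align*}
c^\top(\Lambda^+-\Lambda)c&\ge(2\gamma-\gamma^2)o^2-2\alpha|\rho o\varepsilon|-2\alpha^2\rho^2(\|v\|^2+\varepsilon^2)\\
&\ge\gamma o^2-\alpha^2\rho^2(2\|v\|^2+1).
\end{align*}
The second line uses $2\alpha|\rho o\varepsilon|\le\gamma o^2/2+2\alpha^2\rho^2\varepsilon^2/\gamma$ and $4\varepsilon^2/\gamma\le1$. By \eqref{eq:probe} and $c^\top\Lambda_tc\ge0.9$, we have $\|v\|^2\le2c^\top\Lambda_tc$ throughout the round. So $2\|v\|^2+1\le6c^\top\Lambda_tc$.

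At the server, the variance identity gives
\[
c^\top\Lambda_{t+1}c=\avg_ic^\top\Lambda_{t,i,\tau}c+\avg_i(o_{t,i,\tau}-o_{t+1})^2-(1-\gamma)\avg_i\|v_{t,i,\tau}-v_{t+1}\|^2 .
\]
By Cauchy--Schwarz, the last average is at most
\[
\avg_i\|v_{t,i,\tau}-v_t\|^2\le\alpha^2\tau^3\sS_t[o^2]\le\tfrac\gamma2\,\sS_t[o^2].
\]
Combining these bounds for all $c$,
\begin{equation}\label{eq:pump}
\Lambda_{t+1}\succeq(1-\epsilon_t)\Lambda_t+G_t,\qquad\epsilon_t=6\alpha^2\sS_t[\rho^2].
\end{equation}
By \eqref{eq:sums}, $\sum_t\epsilon_t\le48c_0<0.05$, so $\prod_t(1-\epsilon_t)\ge0.95$. Unrolling \eqref{eq:pump} gives \eqref{eq:mono} at time $t+1$.

By \eqref{eq:probe}, the number $a_t=\tr(\Lambda_t^{-1}G_t)$ is at most $1$. Hence
\[
\log\det(\Lambda_t+G_t)-\log\det\Lambda_t\ge\log(1+a_t)\ge a_t/2 .
\]
Since $\Lambda_{t+1}\succeq(1-\epsilon_t)(\Lambda_t+G_t)$, we obtain $\log\det\Lambda_T\ge q\log0.9+\frac12\sum_ta_t$. On the other hand, $\|V_T\|\le1+\sqrt{\tau/\alpha}\le1/\alpha$, so $\log\det\Lambda_T\le2q\log(1/\alpha)$.
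\end{proof}

\begin{lemma}[The probe stays near $\cW$]\label{lem:cone}
Let $\Delta=\max_{t\le T}\max_{c\ne0}\|P_{\cW}^\perp V_tc\|/\|V_tc\|$. Then $\|\Delta\|_{\mathbb P}\le2/\tau$.
\end{lemma}

\begin{proof}
Both $\sK f_i$ and $\sK P_{\cV}B_tw$ belong to $\cW$. Hence
\[
\big\|P_{\cW}^\perp\big(\sK(f_i-B_tw)+e\big)\big\|\le\tau(Z+\delta).
\]
Now $V_tc=V_0c+\alpha\sum_{t'<t}\sS_{t'}[\rho K_x\langle\omega,c\rangle]$ and $V_0c\in\cW$. By \eqref{eq:mean},
\[
\|P_{\cW}^\perp V_tc\|\le\tau(Z+\delta)\,\alpha\sum_{t'<t}\sS_{t'}\big[|\langle\omega,c\rangle|\big]+\|Y_tAc\| .
\]
By \eqref{eq:mono}, $\sum_{t'<t}\sS_{t'}[\langle\omega,c\rangle^2]\le3\tau^2\|V_tc\|^2$ and $|c|\le2\|V_tc\|$. Cauchy--Schwarz and $\alpha^2T\tau\le c_0$ then give
\[
\Delta\le\tau^2(Z+\delta)+2\sqrt\tau\,Y_* .
\]
The claim follows from Lemma~\ref{lem:confine} and \eqref{eq:doob}.
\end{proof}

\begin{lemma}[The features fit the clients]\label{lem:fit}
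\[
\E\,\frac1M\sum_{i=1}^M\ \min_{|w|\le\sqrt\alpha\tau}\|f_i-\langle w,\hat\phi\rangle\|_{L^2}^2\le C\mathcal E .
\]
\end{lemma}

\begin{proof}
The main step is to show that the residuals are nearly uncorrelated with the functions $g_i$:
\begin{equation}\label{eq:corr}
\frac1{T\tau}\E\,\sS[\rho\,g_i(x)]\le CR\sqrt{\Gamma/\tau}.
\end{equation}
This is trivial if $g=0$, so assume $q\ge1$.

Let $V_t^\dagger=(V_t^*V_t)^{-1}V_t^*$, and put $c_{t,i}=V_t^\dagger g_i$ for every $i\in[M]$. Then $V_tc_{t,i}$ is the projection of $g_i\in\cW$ onto the range of $V_t$. This range has dimension $q$ by \eqref{eq:mono}. The largest principal angle between two subspaces of equal dimension is symmetric in them. Therefore
\[
\|g_i-V_tc_{t,i}\|\le\Delta\|g_i\|,\qquad c_{t,i}^\top\Lambda_tc_{t,i}\le\|g_i\|^2,\qquad|c_{t,i}|\le2\|g_i\| .
\]
With \eqref{eq:probe}, every step of round $t$ satisfies
\[
|g_i(x)-\langle c_{t,i},A^\top\phi_\theta(x)\rangle|\le(\Delta+1/\tau)\|g_i\| .
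\]
The head update reads $\alpha\rho A^\top\phi_\theta(x)=\omega^+-\omega+\gamma\omega$. Let $\bar c_t=\frac1M\sum_{i=1}^Mc_{t,i}$. Summing over all steps gives $\alpha\sS[\rho g_i(x)]\le X_1+X_2+X_3+X_4$, where
\begin{align*}
X_1&=\sum_t\avg_i\langle c_{t,i}-\bar c_t,\ \omega_{t,i,\tau}-\omega_t\rangle,&
X_2&=\sum_t\langle\bar c_t,\ \omega_{t+1}-\omega_t\rangle,\\
X_3&=\gamma\,\sS[\langle c_{t,i},\omega\rangle],&
X_4&=\alpha(\Delta+1/\tau)\,\sS\big[|\rho|\,\|g_i\|\big].
\end{align*}

\emph{The term $X_1$.} Condition on the history before round $t$. Let $h_i$ be the mean of $\omega_{t,i,\tau}-\omega_t$ when client $i$ is selected. It does not depend on which other clients are selected. The $t$-th summand of $X_1$ has conditional mean $\Xi_t=\frac1M\sum_i\langle c_{t,i}-\bar c_t,h_i\rangle$. The formula for the mean of a sample covariance under sampling without replacement gives
\[
\E\big[\avg_i\langle c_{t,i},\ \omega_{t,i,\tau}-\omega_{t+1}\rangle\ \big|\ \text{history}\big]=\frac{(m-1)M}{m(M-1)}\,\Xi_t .
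\]
The factor is at least $1/2$ because $m\ge2$. By Cauchy--Schwarz in the metric $\Lambda_t$, the average on the left is at most $(\avg_i\|g_i\|^2)^{1/2}\tr(\Lambda_t^{-1}G_t)^{1/2}$. Sum over $t$, and use Lemma~\ref{lem:growth} and $\E\avg_i\|g_i\|^2=R^2$. This gives $\E X_1\le2R\sqrt{T\Gamma}$.

\emph{The term $X_2$.} For injective $U,V:\R^q\to\cH$,
\[
U^\dagger-V^\dagger=(U^*U)^{-1}(U-V)^*(I-VV^\dagger)-U^\dagger(U-V)V^\dagger .
\]
By \eqref{eq:mono} and \eqref{eq:probe}, it follows that $|\bar c_{t+1}-\bar c_t|\le4R\alpha^{3/2}\tau^{7/2}$. Summation by parts, with $\omega_0=0$, gives
\[
X_2\le\sqrt\alpha\,\tau^{3/2}\big(2R+4RT\alpha^{3/2}\tau^{7/2}\big)\le R\tau^4 .
\]

\emph{The terms $X_3$ and $X_4$.} By Cauchy--Schwarz and the second part of $G_t$,
\[
X_3\le\big(\gamma\,\sS[\|g_i\|^2]\big)^{1/2}(2\Gamma)^{1/2},
\]
so $\E X_3\le R\sqrt{T\Gamma}$. By \eqref{eq:sums}, $X_4\le\alpha(\Delta+1/\tau)\big(8T\tau\,\sS[\|g_i\|^2]\big)^{1/2}$. Lemma~\ref{lem:cone} and Cauchy--Schwarz give $\E X_4\le9\alpha TR$.

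Divide the four bounds by $\alpha T\tau$ and use $\alpha^2T\tau\ge c_0/2$. This proves \eqref{eq:corr}.

\emph{From correlation to error.} Take the inner product of \eqref{eq:mean} with $g_i-B_tw$, which is determined before the sample is drawn. The conditional mean of $\rho\,(g_i-B_tw)(x)$ is at least
\[
\langle f_i-B_tw,\ g_i-B_tw\rangle_{L^2}-\tau\delta(\|g_i\|+\tau).
\]
The inner product is at least $\frac12\|f_i-B_tw\|_{L^2}^2-\frac12\|f_i-g_i\|_{L^2}^2$. Sum over all steps, and apply \eqref{eq:corr} and the second bound in \eqref{eq:sums}:
\[
\frac1{T\tau}\E\,\sS\big[\|f_i-B_tw\|_{L^2}^2\big]\le\frac1M\sum_i\|f_i-g_i\|_{L^2}^2+CR\sqrt{\Gamma/\tau}+\frac C\tau .
\]
Every local head satisfies $|w|\le\sqrt\alpha\tau$. By \eqref{eq:pred}, at each step of client $i$ in round $t$,
\[
\min_{|w'|\le\sqrt\alpha\tau}\|f_i-\langle w',\phi_{\theta_t}\rangle\|_{L^2}^2\le2\|f_i-B_tw\|_{L^2}^2+2\delta^2 .
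\]
The set $\mathcal I_t$ is uniform and independent of $\theta_t$. So the expected average of the left side over all steps is the quantity in the lemma. The algorithm does not depend on $g$, and we may take the infimum over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\chi$ be the sum of the eigenvalues of $\alpha\E_x[\hat\phi\hat\phi^\top]$ after the largest $k'$. The operator $P_{\cV}B_t$ has rank at most $k'$. The Eckart--Young theorem, \eqref{eq:alpha} and \eqref{eq:apriori} give
\[
\chi\le\alpha\,\E_x|\phi_{\theta_t}(x)-(P_{\cV}B_t)(x)|^2\le(Z+\delta)^2 .
\]
Hence $\E\chi\le4\tau^{-6}$. Let $w_i$ attain the minimum in Lemma~\ref{lem:fit}. The squared distance from $\langle w_i,\hat\phi\rangle$ to $\hat{\mathcal P}$ is at most $|w_i|^2\chi/\alpha\le\tau^2\chi$. With Lemma~\ref{lem:fit}, this proves (a).

Under Assumption~\ref{as:div}, every $c\in\R^k$ with $|c|\le1$ can be written as $\frac1M\sum_ib_iw_{*,i}$ with $\frac1M\sum_ib_i^2\le\mu^{-2}$. The first claim of (b) follows from (a) by Cauchy--Schwarz. For $c=w_{*,M+1}$, the head $w^\circ=\frac1M\sum_ib_iw_i$ likewise satisfies
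\begin{equation}\label{eq:comp}
\E\big[\|f_{M+1}-\langle w^\circ,\hat\phi\rangle\|_{L^2}^2+\lambda|w^\circ|^2\big]\le\mu^{-2}(C\mathcal E+1/\tau).
\end{equation}

It remains to bound the estimation error. Condition on $\hat\phi$, draw $N'+1$ samples, and fit ridge regression to all of them with penalty $(N'+1)\lambda|w|^2$. Let $e_j$ be the residuals, and let $h_j\in[0,1)$ be the diagonal entries of the hat matrix. By the Sherman--Morrison formula, the fit \eqref{eq:ridge} without sample $j$ has residual $e_j/(1-h_j)$ on that sample. After clipping, its residual $\tilde e_j$ satisfies $|\tilde e_j|\le\min\{2,|e_j|/(1-h_j)\}$. Hence
\[
\tilde e_j^2\le(1-h_j)^2\tilde e_j^2+2h_j\tilde e_j^2\le e_j^2+8h_j .
\]
By exchangeability, $\E\tilde e_j^2$ is the expected risk of $\hat f$. By optimality of the fit, the expected average of $e_j^2$ is at most the risk of $w^\circ$ plus $\lambda|w^\circ|^2$. The map $S\mapsto\tr\big(S(S+\lambda I)^{-1}\big)$ is concave, so Jensen's inequality gives
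\[
\E\sum_jh_j\le k'+\frac{\chi}{\alpha\lambda}=k'+\tau^3\chi .
\]
Subtract the risk of $f_{M+1}$, average over $\hat\phi$, and use \eqref{eq:comp}. The resulting bound is $C\mathcal E/\mu^2+8(k'+4\tau^{-3})/(N'+1)$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We verify the hypotheses of Theorem~\ref{thm:general} for the network \eqref{eq:net}. Put $u=\langle\tilde x,\tilde x'\rangle=(1+\langle x,x'\rangle)/2$. Define $\Sigma_1(u)=K_1(u)=u$ and
\begin{equation}\label{eq:ntk}
\Sigma_{l+1}=F_l(\Sigma_l),\qquad K_{l+1}=\Sigma_{l+1}+F_l'(\Sigma_l)K_l,\qquad K=\frac{K_{L+1}}{L+1}.
\end{equation}
Here $F_l(s)=\E[\tanh\zeta\,\tanh\zeta']$ for centered Gaussians $\zeta,\zeta'$ with variances $\Sigma_l(1)$ and covariance $s$. Gaussian integration by parts gives $F_l'=\E[\tanh'\zeta\,\tanh'\zeta']$ and $F_l''=\E[\tanh''\zeta\,\tanh''\zeta']$. All three functions are bounded by $1$, so $K(x,x)\le1$.

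\begin{lemma}[Kernel coefficients]\label{lem:coef}
Write $\Sigma_{L+1}=\sum_ja_ju^j$ and $K=\sum_jb_ju^j$. Then $a_j\ge0$, $0\le b_j\le ja_j$ and $\sum_jj^2a_j\le L+1$. As a power series in $\langle x,x'\rangle$, the kernel $K$ has all its coefficients positive. In particular, $\cH$ contains all polynomials.
\end{lemma}

\begin{proof}
The Hermite expansion of $\tanh$ shows that $F_l$ is an odd power series with nonnegative coefficients. Infinitely many are positive, including the linear one. So $\Sigma_l$ and $K_l$ have nonnegative coefficients, and $\Sigma_l$ has no constant term. Thus $\Sigma_l\le u\Sigma_l'$ coefficientwise. By the chain rule and induction, $K_l\le l\,u\Sigma_l'$ coefficientwise, which gives $b_j\le ja_j$.

The chain rule also gives $\Sigma_l'(1)\le1$ and $\Sigma_{l+1}''(1)\le1+\Sigma_l''(1)$. Hence $\sum_jj^2a_j\le L+1$. Finally, $b_j\ge a_j/(L+1)$ is positive for infinitely many $j$. Substituting $u=(1+\langle x,x'\rangle)/2$ makes every coefficient positive.
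\end{proof}

The next lemma is a tangent-kernel estimate of the type in \cite{jacot,liu}. We include a proof because we need it uniformly in the inputs and for $r$ outputs. The concentration inequalities used are in \cite{vershynin}.

\begin{lemma}[Finite width]\label{lem:width}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-1/n$, Assumption~\ref{as:ntk} holds and
\begin{equation}\label{eq:nngp}
\sup_{x,x'}\Big|\frac{L+1}r\langle\phi_0(x),\phi_0(x')\rangle-\Sigma_{L+1}(u)\Big|\le\frac{\delta^4}{4(L+1)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=C_Ld\log n$ and $\eta=\sqrt{\ell/n}$. The hypotheses give $\ell\le r\le n$. With probability $1-C_Le^{-n/2}$, every initial weight matrix has norm at most $3\sqrt n$. When we condition on the first $l$ layers below, we use this bound for those layers only. Write $h^l=\tanh(z^l)$ and $D^l=\operatorname{diag}(\tanh'(z^l))$.

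\emph{A fixed pair of inputs.} Given the earlier layers, the pairs $(z_j^{l+1}(x),z_j^{l+1}(x'))$ are independent centered Gaussians. Their covariance is the Gram matrix of $h^l(x)/\sqrt n$ and $h^l(x')/\sqrt n$. The Gaussian mean of a function with bounded second derivatives is Lipschitz in the covariance. So Hoeffding's inequality and induction on $l$ give
\[
\Big|\tfrac1n\langle h^l(x),h^l(x')\rangle-\Sigma_{l+1}\Big|\le C_L\eta,\qquad
\Big|\tfrac1n\tr\big(D^l(x)D^l(x')\big)-F_l'(\Sigma_l)\Big|\le C_L\eta
\]
with probability $1-C_Le^{-\ell}$. Bernstein's inequality for the last layer then bounds the difference in \eqref{eq:nngp} by $C_L\sqrt{\ell/r}$.

Let $\Theta^l=\partial_\theta z^l(x)\,\partial_\theta z^l(x')^\top$. Then $\Theta^1=uI$ and
\[
\Theta^{l+1}=\tfrac1n\langle h^l(x),h^l(x')\rangle I+\tfrac1nW^{l+1}X^l(W^{l+1})^\top,\qquad X^l=D^l(x)\Theta^lD^l(x').
\]
The matrix $X^l$ has norm at most $C_L$ and is independent of $W^{l+1}$. By the Hanson--Wright inequality, the second term is entrywise within $C_L\eta$ of $\frac1n\tr(X^l)I$, with probability $1-2n^2e^{-\ell}$. This trace involves only the diagonal of $\Theta^l$. By induction, $\Theta^l$ is entrywise within $C_L\eta$ of $K_lI$.

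For an output $j$, let $\beta^l=\partial z_j^{L+1}/\partial h^l$. It is the image of row $j$ of $W^{L+1}/\sqrt n$ under an independent matrix of norm at most $C_L$. Gaussian tail bounds give $\|\beta^l\|_\infty\le C_L\eta$ for all $j,l$ with probability $1-C_Ln^2e^{-\ell}$.

\emph{All inputs.} Under the norm bounds, each quantity above is $C_Ln$-Lipschitz in the inputs. The sphere has an $n^{-2}$-net of size at most $(3n^2)^d$. By the choice of $\ell$, a union bound over pairs of net points makes all the estimates uniform with probability at least $1-1/n$. Since $r\ge C_Ld\,\delta^{-8}\log n$, this proves \eqref{eq:nngp}.

\emph{Moving the weights.} Let $|\theta-\theta_0|\le1/\alpha\le\sqrt n$. By \eqref{eq:net} and $|h^l|\le\sqrt n$, each $z^l$ moves by at most $C_L/\alpha$. With the bound on $\|\beta^l\|_\infty$ at $\theta_0$, this gives
\[
|(D^l_\theta-D^l_{\theta_0})\beta^l_{\theta_0}|\le C_L\eta/\alpha .
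\]
The vector $\beta^L$ moves by at most $1/(\alpha\sqrt n)$, and $\beta^{l-1}=(W^l)^\top D^l\beta^l/\sqrt n$. By downward induction, each $D^l\beta^l$ moves by at most $C_L\eta/\alpha$.

The gradient of $z_j^{L+1}$ in $W^l$ is $D^l\beta^l(h^{l-1})^\top/\sqrt n$ for $2\le l\le L$. It is $D^1\beta^1\tilde x^\top$ for $l=1$, and it is $h^L/\sqrt n$ in row $j$ of $W^{L+1}$. So each row of $J_\theta(x)$ has norm at most $C_L$ and moves by at most $C_L\eta/\alpha$. Therefore
\[
\|J_\theta(x)J_{\theta'}(x')^\top-K(x,x')I_r\|\le C_Lr\eta/\alpha .
\]
This is at most $\alpha$ once $n\ge C_L\ell r^2\alpha^{-4}$. That condition follows from $n\ge r^8$, $\alpha=1/(4r\tau^{14})$ and the lower bound on $r$.
\end{proof}

\begin{lemma}[Richness]\label{lem:rich}
If \eqref{eq:nngp} holds, then so do Assumption~\ref{as:rich} and \eqref{eq:alpha}.
\end{lemma}

\begin{proof}
Taking $x=x'$ in \eqref{eq:nngp} gives $|\phi_0(x)|^2\le r$, which implies \eqref{eq:alpha}.

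Let $v\in\cH$ be a unit vector, and let $\nu$ be a signed measure of total variation at most $1$. Each $u^j$ is a positive semidefinite kernel bounded by $1$, so $\iint u^j\,d\nu\,d\nu\in[0,1]$. Split the series of $K$ at $j_0=2(L+1)/\delta^2$. Lemma~\ref{lem:coef} and \eqref{eq:nngp} give
\[
\Big(\int v\,d\nu\Big)^2\le\iint K\,d\nu\,d\nu\le j_0\iint\Sigma_{L+1}\,d\nu\,d\nu+\frac{L+1}{j_0}\le\frac{j_0(L+1)}r\Big|\int\phi_0\,d\nu\Big|^2+\delta^2 .
\]
Since $r\ge j_0(L+1)$, we obtain $\int v\,d\nu\le|\int\phi_0\,d\nu|+\delta$.

The set $\{\langle a,\phi_0\rangle:|a|\le1\}$ is compact and convex in the space of continuous functions on the sphere. If its distance from $v$ exceeded $\delta$, the Hahn--Banach and Riesz theorems would give a measure $\nu$ that violates the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vectors $yK_x$ and $K_x\otimes K_x$ have norm at most $1$, in $\cH$ and in Hilbert--Schmidt norm respectively. By McDiarmid's inequality, an average of $N$ independent copies of either is within $(1+\sqrt{2\log(2Mn)})/\sqrt N\le\delta$ of its mean, with probability at least $1-1/(2Mn)$. So Assumption~\ref{as:data} holds with probability at least $1-1/n$. Lemmas~\ref{lem:width} and~\ref{lem:rich} supply the other hypotheses of Theorem~\ref{thm:general}.
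\end{proof}

\subsection{Proof of Proposition~\ref{prop:lb}}

For large $d$ there are $d^b$ unit vectors whose pairwise inner products are at most $d^{-1/3}$ in absolute value. Indeed, independent uniform vectors have this property with high probability. Let $p_x$ be uniform on these points.

For each assignment $\sigma$ of signs to the points, define an instance in which client $1$ has $y=\sigma(x)$ and client $2$ has $y=-\sigma(x)$. The new client has $y=\sigma(x)$. This pair of opposite tasks follows \cite{saunshi}. Here $k=\mu=1$.

Put $j=3b+3$. The Gram matrix of $\langle x,x'\rangle^j$ on the points has unit diagonal and absolute off-diagonal row sums at most $1/d$. By Lemma~\ref{lem:coef}, the smallest eigenvalue of the Gram matrix of $K$ is therefore bounded below by a positive constant that depends only on $L$ and $b$. Hence $\sigma$ has an interpolant $\phi_*\in\cH$ with $\|\phi_*\|^2=O(d^b)$.

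Under the pooled distribution, $y$ is a fair sign independent of $x$, whatever $\sigma$ is. Draw $\sigma$ uniformly at random. The output of a pooled procedure is then independent of $\sigma$. The new client observes at most half of the points. Given everything observed, the signs at the other points are still uniform, so any prediction there has expected squared error at least $1$. The expected error is thus at least $1/2$ on average over $\sigma$, and hence for some $\sigma$. \qed

\end{document}
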